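\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\lm}{{\mathrm l}}
\newcommand{\mm}{{\mathrm m}}
\newcommand{\Yb}{\mathbf Y}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\Pb}{\mathbf P}
\newcommand{\Nb}{\mathbf N}
\newcommand{\Span}{\overline{\operatorname{span}}\,}
\newcommand{\diag}{\operatorname{diag}}

\title{Topology Estimation of Low Rank Dynamical Networks:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Li (2025) state that the edges of a low rank dynamical network coincide with the nonzero entries of its causal Wiener filters, and with its conditional Granger causalities. Networks with three and four nodes show that both statements are false as printed. We prove a corrected theorem from one covariance identity and one comparison of coefficients, without Wiener--Hopf calculations. Loops, self-loops and spectral zeros on the unit circle are allowed. For distinct nodes, the printed statements are recovered under three conditions, none of which can be dropped.
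\end{abstract}

\section{Introduction}

A standard way to learn a dynamical network from its outputs is to predict each node from the others and record which signals the predictor uses. The idea goes back to \citet{Granger69}. For full rank networks with strictly causal links it is known to be exact: a missing edge, a zero entry of the one-step predictor and Granger non-causality are equivalent. See \citet{Eichler07}, \citet{MS12} and \citet[Theorem~1]{KM19}.

Two limits of this approach are also known. Direct feedthroughs require other methods \citep{DM21} and can make the graph unidentifiable \citep[Section~3]{DM20}. Moreover, when there are intermediate variables, non-causality at one step does not imply non-causality at all horizons \citep{DR98}.

For processes with a singular spectrum, \citet{CL25}, hereafter [CL], introduced the low rank dynamical network (LRDN). Their main result, Theorem~13, characterizes its edges in two ways: by the nonzero entries of causal Wiener filters, and by Granger causality over the whole future given all other nodes. Feedthroughs are allowed. That theorem cannot be proved as printed, because both characterizations are false. They run into the two limits above, and into a third that comes from the low rank: a node determined by the others can hide an edge.

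This paper makes three contributions. First, we compute the causal Wiener filter, with arbitrary feedthroughs, from a single covariance identity. This replaces the shifted processes, causal projections and unitary invariance argument of [CL]. Second, we show by inspecting a single coefficient that the zeros of the filter are exactly the one-step non-causalities. The same argument covers both kinds of node and the self-loops. These two steps give the corrected theorem, Theorem~\ref{thm:main}. It differs from the printed one in three ways: the predicted node sends no feedthrough into the full rank part, the horizon is one step, and the other nodes conditioned on are those of the full rank part. Third, we show that none of the three changes can be omitted, and we give conditions under which the printed statement does hold. No result of [CL] is used, and no novelty is claimed for the strictly causal full rank case.

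The model and the printed statement are recalled in Section~\ref{sec:model}. The filter is computed in Section~\ref{sec:filter}, and the corrected theorem is proved in Section~\ref{sec:topo}. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:con} concludes.

\section{Low rank network model}\label{sec:model}

All processes are real, centered and stationary. Let $V=\{1,\dots,m+l\}$, $V_\lm=\{m+1,\dots,m+l\}$ and $V_\mm=V\setminus V_\lm$. We call the nodes of $V_\mm$ \emph{dependent}. Vectors of length $l$ are indexed by $V_\lm$, with standard basis $b_k$, and $M_{i\cdot}$ is row $i$ of a matrix $M$. A rational matrix is \emph{causal} if it is finite at $\infty$, \emph{strictly causal} if it vanishes there, and \emph{stable} if it is causal with no pole in $|z|\ge1$.

\subsection{The Network and Its Graph}

\begin{defn}[LRDN]
An LRDN is a system
\begin{equation}\label{eq:model}
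 y_\mm(t)=G_{\mm\lm}(z)y_\lm(t),\qquad y_\lm(t)=G_\lm(z)y_\lm(t)+w(t),
\end{equation}
with $G_{\mm\lm}$ and $G_\lm$ causal rational, $G_\lm(\infty)$ zero on the diagonal, and $w$ white with covariance $\Sigma=\diag(\sigma_k)\succ0$. Stack $G_{\mm\lm}$ over $G_\lm$ to form $G$. The edge set is
\[
 E=\{(i,j)\in V\times V_\lm: G_{ij}\ne0\},
\]
where $(i,j)$ points from $j$ to $i$. The edge is a \emph{feedthrough} if $G_{ij}(\infty)\neq0$.
\end{defn}

Put $A=I-G_\lm$, $A_0=A(\infty)$ and $W=A^{-1}$. Throughout, the network is \emph{minimum-phase}: $W$ and $G_{\mm\lm}W$ are stable, and $A$ has no pole in $|z|>1$. Poles of $A$ on the unit circle are allowed.

This is the setting of [CL], whose proof takes $(I-G_\lm)^{-1}$ as the minimum-phase spectral factor of $y_\lm$. It cannot be dispensed with. If $l=1$ and $A=(1-\frac12z^{-1})/(1-2z^{-1})$, then $y_\lm$ is white although it has a self-loop.

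\subsection{The Printed Statement}

Fix a time $t$. For $i\in V$ and $J\subseteq V$, let $\Yb_i^{--}$, $\Yb_i^-$ and $\Yb_i^+$ be the closed spans of the variables $y_i(s)$ with $s<t$, $s\le t$ and $s\ge t$, and let $\Yb_J^-=\bigvee_{k\in J}\Yb_k^-$. We write $\E\{\cdot\mid\mathbf C\}$ for orthogonal projection onto $\mathbf C$. Conditional orthogonality $\mathbf A\perp\mathbf B\mid\mathbf C$ means that $\E\{\xi\mid\mathbf B\vee\mathbf C\}\in\mathbf C$ for every $\xi\in\mathbf A$.

For $i\in V$ define
\[
 \Pb_i=\Yb_i^{--}\vee\Yb^-_{V_\lm\setminus\{i\}},\qquad
 \hat y_i(t)=\E\{y_i(t)\mid\Pb_i\}=T_{i\cdot}(z)y_\lm(t).
\]
The matrix $T$, made precise in Section~\ref{sec:filter}, is the \emph{causal Wiener filter}. Its rows in $V_\mm$ and in $V_\lm$ form the filters called $H$ and $S$ in [CL]. Theorem~13 of [CL] asserts that, for all $i\in V$ and $j\in V_\lm$,
\begin{align}
 (i,j)\notin E&\iff T_{ij}=0,\label{eq:A}\\
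 (i,j)\notin E&\iff \Yb_i^+\perp\Yb_j^-\mid\Yb_i^{--}\vee\Yb^-_{V\setminus\{i,j\}}.\label{eq:B}
\end{align}
Here, as in [CL], the filters are the exact ones, and finite samples play no role.

\section{Causal Wiener filter}\label{sec:filter}

The space $\Nb^-=\Span\{w_k(s):k\in V_\lm,\ s\le t\}$ contains $\Yb_V^-$. Each $\xi\in\Nb^-$ has a unique expansion $\xi=\sum_{n\ge0}g_nw(t-n)$ with square-summable rows $g_n$. With $g(z)=\sum_n g_nz^{-n}$, we call $f=gA$ the \emph{filter} of $\xi$ and write $\xi=f(z)y_\lm(t)$. It is a power series in $z^{-1}$, convergent for $|z|>1$. The filters that we need are
\begin{equation}\label{eq:table}
 \begin{array}{c|ccc}
 \xi & y_k(t-n),\ k\in V_\lm & y_k(t-n),\ k\in V_\mm & w_k(t-n)\\ \hline
 f & z^{-n}b_k' & z^{-n}G_{k\cdot} & z^{-n}A_{k\cdot}
 \end{array}
\end{equation}
The \emph{delay} of a scalar series is the least $n$ for which $z^{-n}$ has a nonzero coefficient. The zero series has delay $\infty$.

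\begin{lem}\label{lem:coef}
\textup{(a)} The coefficient $c_{j,n}(\xi)$ of $z^{-n}$ in entry $j$ of the filter of $\xi$ is a continuous linear functional on $\Nb^-$.

\textup{(b)} If $\xi$ has a rational filter whose entries have delays $d_k$, then
\[
 \xi\in\Span\{y_k(t-n):k\in V_\lm,\ n\ge d_k\}.
\]
\end{lem}

\begin{proof}
(a) The number $c_{j,n}(\xi)$ is a fixed linear combination of the entries of $g_0,\dots,g_n$, and these are coordinates of $\xi$ in an orthogonal basis.

(b) If $f=\sum_n f_nz^{-n}$ is stable, then $\xi=\sum_n f_ny_\lm(t-n)$ in mean square, and we are done. Poles on the circle are removed by the usual Abel summation. Write $f=p/q$, where $p$ is polynomial in $z^{-1}$ and $q=\prod_{\nu=1}^N(1-a_\nu z^{-1})$ with $|a_\nu|\le1$. For $r>1$, the filter $f(z)q(z)/q(rz)$ is stable and has the same delays as $f$. On the circle, $q(z)/q(rz)\to1$ almost everywhere as $r\downarrow1$. This ratio is bounded by $2^N$, since $|1-v|\le2|1-v/r|$ for $|v|\le1$. Hence $g(z)q(z)/q(rz)\to g(z)$ in $L^2$, and by Parseval's identity the outputs of these stable filters tend to $\xi$.
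\end{proof}

Applying (b) to each $w_k(t-n)$ gives $\Nb^-=\Yb^-_{V_\lm}=\Yb_V^-$.

The next proof uses the classical fact that the rows of an inverse covariance matrix give regression residuals \citep{Lauritzen96}, applied to the innovation of $y_\lm$. \citet{MS12} use the same fact, frequency by frequency, for the non-causal Wiener filter.

\begin{thm}\label{thm:filter}
Let $\Delta=\diag(\delta_i)$ be the diagonal part of the positive definite matrix $A_0'\Sigma^{-1}A_0$. Then
\begin{equation}\label{eq:S}
 H=G_{\mm\lm},\qquad S=I-\Delta^{-1}A_0'\Sigma^{-1}A .
\end{equation}
In particular, $T$ is rational and every $S_{ii}$ is strictly causal.
\end{thm}

\begin{proof}
For $i\in V_\mm$ we have $y_i(t)\in\Nb^-=\Pb_i$, so $T_{i\cdot}=G_{i\cdot}$.

Let $i\in V_\lm$. The vector $u=A_0'\Sigma^{-1}w(t)$ is orthogonal to $y(s)$ for $s<t$, and
\[
 \E\{y_\lm(t)u'\}=W(\infty)\,\Sigma\,\Sigma^{-1}A_0=I .
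\]
Thus $u_i\perp\Pb_i$. The filter of $y_i(t)-u_i/\delta_i$ is row $i$ of $I-\Delta^{-1}A_0'\Sigma^{-1}A$. Its entry $i$ is strictly causal, so $y_i(t)-u_i/\delta_i\in\Pb_i$ by Lemma~\ref{lem:coef}(b). This variable is therefore $\hat y_i(t)$.
\end{proof}

For distinct $i,j\in V_\lm$, formula \eqref{eq:S} reads
\[
 \delta_iS_{ij}(z)=\frac{G_{ij}(z)}{\sigma_i}+\frac{G_{ji}(\infty)}{\sigma_j}
 -\sum_{k\in V_\lm}\frac{G_{ki}(\infty)G_{kj}(z)}{\sigma_k}.
\]
This decides \eqref{eq:A} for any given network. The first term is the edge from $j$ to $i$, and all other terms come from feedthroughs leaving $i$.

\section{Topology learning}\label{sec:topo}

We first relate the zeros of $T$ to Granger causality, and then to the graph.

\subsection{One-Step Granger Causality}

Delete all samples of $y_j$ from the generators of $\Pb_i$. The remaining ones span
\[
 \Zb_{ij}=\Yb_i^{--}\vee\Yb^-_{V_\lm\setminus\{i,j\}}\quad(j\ne i),\qquad
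 \Zb_{ii}=\Yb^-_{V_\lm\setminus\{i\}} .
\]

\begin{defn}
Node $j\in V_\lm$ is \emph{one-step non-causal} for node $i\in V$ if $\hat y_i(t)\in\Zb_{ij}$. For $j\ne i$ this says that $y_i(t)\perp\Yb_j^-\mid\Zb_{ij}$, because $\Yb_j^-\vee\Zb_{ij}=\Pb_i$.
\end{defn}

The following result allows arbitrary feedthroughs. For distinct $i,j\in V_\lm$ it is the intermediate claim (23) of [CL].

\begin{thm}\label{thm:granger}
For all $i\in V$ and $j\in V_\lm$, we have $T_{ij}=0$ if and only if $j$ is one-step non-causal for $i$.
\end{thm}

\begin{proof}
If $T_{ij}=0$, then $\hat y_i(t)\in\Zb_{ij}$ by Lemma~\ref{lem:coef}(b) and the last sentence of Theorem~\ref{thm:filter}.

Otherwise $T_{ij}$ has a finite delay $d$, and $c_{j,d}(\hat y_i(t))\neq0$. But $c_{j,d}$ vanishes on every generator of $\Zb_{ij}$. For samples of nodes in $V_\lm\setminus\{j\}$, this is immediate from \eqref{eq:table}. The only other generators are $y_i(t-n)$ with $i\in V_\mm$ and $n\ge1$, and entry $j$ of their filter is $z^{-n}T_{ij}$, of delay $d+n>d$. By continuity $c_{j,d}$ vanishes on $\Zb_{ij}$, so $\hat y_i(t)\notin\Zb_{ij}$.
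\end{proof}

\subsection{Recovery of the LRDN Graph}

\begin{thm}[Corrected topology theorem]\label{thm:main}
Let $i\in V$. Then $T_{i\cdot}=G_{i\cdot}$ if and only if no feedthrough goes from $i$ to a node of $V_\lm$. In that case, for every $j\in V_\lm$, including $j=i$,
\begin{equation}\label{eq:main}
 (i,j)\notin E\iff T_{ij}=0\iff j\text{ is one-step non-causal for }i .
\end{equation}
In particular, \eqref{eq:main} always holds at the dependent nodes, and it holds at every node if $G_\lm$ is strictly causal.
\end{thm}

\begin{proof}
No edge leaves a dependent node, and $H=G_{\mm\lm}$. For $i\in V_\lm$, \eqref{eq:S} gives
\[
 T_{i\cdot}-G_{i\cdot}=\bigl(b_i-\delta_i^{-1}\Sigma^{-1}A_0b_i\bigr)'A .
\]
Since $A$ is invertible and $A_0$ has unit diagonal, this vanishes exactly when $A_0b_i=b_i$, that is, when column $i$ of $G_\lm(\infty)$ is zero. The first equivalence in \eqref{eq:main} follows, and the second is Theorem~\ref{thm:granger}.
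\end{proof}

This completes the proof of the corrected theorem. We add a case in which the printed form \eqref{eq:B}, with the whole future and all other nodes, is valid. The passage to all horizons is the ancestor argument familiar from full rank processes; compare \citet{Eichler07} and \citet[Proposition~1]{KM19}.

\begin{cor}\label{cor:printed}
Let $i\in V$ and $j\in V_\lm$ be distinct. Then \eqref{eq:A} and \eqref{eq:B} hold for $(i,j)$, provided that
\begin{enumerate}
 \item[\textup{(i)}] no feedthrough leaves $i$;
 \item[\textup{(ii)}] if there is a directed path from $j$ to $i$, then $(i,j)\in E$;
 \item[\textup{(iii)}] no dependent node other than $i$ receives an edge from $j$.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{thm:main} gives \eqref{eq:A}. By (i), (iii) and Lemma~\ref{lem:coef}(b), $\Yb_k^-\subseteq\Zb_{ij}$ for every $k\in V_\mm\setminus\{i\}$. So the conditioning space in \eqref{eq:B} is $\Zb_{ij}$, and the right side of \eqref{eq:B} says that projection onto $\Pb_i$ maps $\Yb_i^+$ into $\Zb_{ij}$. This implies $\hat y_i(t)\in\Zb_{ij}$, hence $(i,j)\notin E$.

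Conversely, let $(i,j)\notin E$. Let $U$ be the set of nodes of $V_\lm$ having a directed path to $i$, possibly of length zero. By (ii), $j\notin U$. No edge enters $U\cup\{i\}$ from outside, so $A$ and $W$ are block triangular and
\[
 \Yb_i^+\subseteq\Span\{w_k(s):k\in U,\ s\in\mathbb Z\}.
\]
The generators with $s>t$ are orthogonal to $\Pb_i$. So is $w_i(t)=y_i(t)-\hat y_i(t)$ when $i\in V_\lm$. Every other generator has a filter $z^{s-t}A_{k\cdot}$ whose entry $j$ is zero and whose entry $i$, if $i\in V_\lm$, is strictly causal by (i). It lies in $\Zb_{ij}$ by Lemma~\ref{lem:coef}(b). Projection onto $\Pb_i$ thus sends all generators, and hence $\Yb_i^+$, into $\Zb_{ij}$.
\end{proof}

\section{Counterexamples}\label{sec:ex}

In each example $m=1$, the noise is Gaussian with $\Sigma=I$, and $G$ and $W$ are polynomial in $z^{-1}$ with $\det W=1$. All hypotheses of [CL] therefore hold. Each example violates exactly one condition of Corollary~\ref{cor:printed}. Each also shows that one of the three changes made in Theorem~\ref{thm:main} is needed even after the other two are made.

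\begin{exmp}[A feedthrough]
Let
\[
 y_1(t)=y_2(t-1),\qquad y_2(t)=w_2(t),\qquad y_3(t)=y_2(t)+w_3(t),
\]
and take $(i,j)=(2,3)\notin E$. Only (i) is violated. The process $y_\lm$ is white with covariance $\bigl[\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\bigr]$, so $\hat y_2(t)=\frac12y_3(t)$ and \eqref{eq:A} fails. The conditioning space in \eqref{eq:B} is $\Yb_2^{--}=\Zb_{23}$, which does not contain $\hat y_2(t)$. So \eqref{eq:B} fails too.

No other criterion based on the output can repair this. The same process satisfies
\[
 y_2=\tfrac12y_3+\tilde w_2,\qquad y_3=\tilde w_3,
\]
where $\tilde w_2=\frac12(w_2-w_3)$ and $\tilde w_3=w_2+w_3$ are independent white noises. This is a second LRDN with the same output and partition, and with the edge between nodes $2$ and $3$ reversed.

The error in [CL] is in Lemma~8. There, delaying component $i$ of the innovation is taken to give an innovation of $y_\lm$ with component $i$ delayed. This needs $zW_{ki}(z)$ to be causal for $k\ne i$. For our two networks the resulting formula (17b) of [CL] returns the two different matrices $G_\lm$, and neither is the Wiener filter.
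\end{exmp}

\begin{exmp}[An indirect path]
Let
\begin{align*}
 y_1(t)&=y_3(t), & y_3(t)&=y_2(t-1)+w_3(t),\\
 y_2(t)&=w_2(t), & y_4(t)&=y_3(t-1)+w_4(t),
\end{align*}
and take $(i,j)=(4,2)\notin E$. Only (ii) is violated. The conditioning space in \eqref{eq:B} is $\Zb_{42}$. The variable
\[
 y_4(t+2)=y_2(t)+w_3(t+1)+w_4(t+2)
\]
has projection $y_2(t)$ on $\Pb_4$, and $y_2(t)$ is nonzero and orthogonal to $\Zb_{42}$. So \eqref{eq:B} fails. This is the effect described by \citet{DR98}. The error in [CL] is step (26), which shrinks the conditioning space of a conditional orthogonality.

The same network refutes \eqref{eq:B} for $i=j=4$. There is no self-loop, yet $y_4(t)$ lies in $\Yb_4^+\cap\Yb_4^-$ and not in the conditioning space, which is orthogonal to $w_4(t)$. This is why $\Zb_{ii}$ was defined separately.
\end{exmp}

\begin{exmp}[A dependent node hides an edge]
Let
\[
 y_1(t)=y_2(t),\qquad y_2(t)=w_2(t),\qquad y_3(t)=y_2(t-1)+w_3(t),
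\]
and take $(i,j)=(3,2)\in E$. Only (iii) is violated. The conditioning space in \eqref{eq:B} contains $\Yb_1^-=\Yb_2^-$. The conditional orthogonality therefore holds at every horizon, although the edge is present. The error in [CL] is step (31), which removes the dependent nodes from the conditioning space.
\end{exmp}

\section{Conclusions}\label{sec:con}

Theorem~13 of [CL] is false as printed, and the graph of an LRDN with unrestricted feedthroughs is not determined by its output. For every minimum-phase LRDN, however, the causal Wiener filter is given by \eqref{eq:S}, and its zeros are exactly the one-step non-causalities. They are also exactly the missing edges into each node that sends no feedthrough to the full rank part. In particular, when $G_\lm$ is strictly causal the filter equals $G$, and the whole graph is recovered, including loops, self-loops and the edges into dependent nodes.

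\end{document}
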